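# Understanding the Sub-class Loss of Negative Sampling under Non-uniform Latent Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent class analyses of contrastive learning pass through the sub-class loss, which is the cross-entropy over the *distinct* classes of an anchor and $K$ negative samples. For uniform classes, its minimizer is the log posterior. We ask what it learns for other class distributions. We prove that the minimizer is the log posterior minus the log probability that the class is drawn, up to an error of at most $-\ln(1-12/K)$ in every score difference when $K\ge13$. This bound does not depend on the number of classes $C$, their distribution, or the posterior, and no class-wise correction improves its order. Without a correction, the worst-case excess supervised loss is $\ln(1+(C-1)/K)+O(1/K)$, however long it takes to collect all classes. The stopping rule of the sampler matters: the bias vanishes for a Poisson number of draws, but it stays of constant order if sampling continues until $K$ distinct classes appear.

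## 1 Introduction

Contrastive representation learning trains an encoder to tell a positive sample from $K$ negative samples, usually with the InfoNCE loss (van den Oord et al., 2018). To relate this task to classification, Arora et al. (2019) attach a latent class to every sample and study classification among the classes that happen to be drawn.

Nozawa and Sato (2021) call the resulting objective the *sub-class loss*. It coincides with the supervised loss when the samples cover all latent classes, which leads them to the coupon collector's problem. To explain why smaller $K$ also works, they show in their Section 4.3 that the two losses have the same optimal constant predictor when the classes are uniform.

Both arguments leave out imbalanced data, where the classes are not uniform and full coverage can take arbitrarily many draws. *Which classifier does the sub-class loss select in that case, and must all classes be collected for it to be a good one?* If duplicates are kept, the optimal score is the log ratio of the posterior to the prior for every $K$ (Ma and Collins, 2018). Removing duplicates destroys the symmetry behind this formula.

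**Contributions.** In Section 3, we show that no exact formula of this kind survives, and we determine the random sample sizes that restore one. In Section 4, we identify the minimizer up to $O(1/K)$, uniformly over all class distributions and posteriors, and show that this order is optimal. We then derive the worst-case supervised performance of the minimizer and a transfer inequality for arbitrary classifiers. To our knowledge, the main theorem is also the first distribution-free guarantee for the inclusion-probability ("logQ") correction of sampled softmax when duplicates are removed from a fixed number of draws.

## 2 Sub-class Loss of Sampled Latent Classes

Let $\rho$ be a positive distribution on a finite set $\mathcal C$ of $C\ge2$ latent classes. Let $(x,c)$ be an input and its class, with $c\sim\rho$. The input may be an augmented sample or its feature. We assume that the posterior $\eta_j(x)=\mathbb P(c=j\mid x)$ is positive.

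Negative classes are drawn from $\rho$, independently of each other and of $(x,c)$. Let $N_k$ be the *set* of the first $k$ draws, and put $N=N_K$. The inclusion probability of class $j$ is

$$\pi_j=\mathbb P(j\in N)=1-(1-\rho_j)^K .$$

We write $N\cup c$ for $N\cup\{c\}$. For a vector $v$, put $v(S)=\sum_{j\in S}v_j$ and $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$.

**Definition (Expected Sub-class Loss).** For a score function $q$ with values in $\mathbb R^{\mathcal C}$,

$$L_K(q)=\mathbb E\left[-\ln\frac{e^{q_c(x)}}{\sum_{j\in N\cup c}e^{q_j(x)}}\right].$$

The supervised loss $L_{\sup}(q)$ has $\mathcal C$ in place of $N\cup c$. A star on a loss denotes its infimum over all score functions.

For the mean classifier, $L_K$ is the sum of the two classification terms inside the main bound of Nozawa and Sato (2021). They weight these terms by $\upsilon_{K+1}$ and $1-\upsilon_{K+1}$, where $\upsilon_{K+1}=\mathbb P(N\cup c=\mathcal C)$.

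## 3 Extension of the Optimality Analysis to Non-uniform Classes

In this section, $N$ may be any random set, independent of $(x,c)$, whose inclusion probabilities $\pi_j$ are positive. We call its law a *sampler*.

### 3.1 Markov Chain Formulation

We can minimize the loss separately at each input. Fix a posterior $\eta$, and let $\ell(q;\eta)$ be the conditional loss of $q\in\mathbb R^{\mathcal C}$. With $p=e^q$, define the transition matrix

$$P(c,j)=\mathbb E\left[\mathbb I[j\in N\cup c]\,\frac{p_j}{p(N\cup c)}\right].\tag{1}$$

**Lemma 1 (Stationarity).** *The loss $\ell(\cdot;\eta)$ has a minimizer $q^*(\eta)$, unique up to an additive constant. A vector $q$ is a minimizer if and only if $\eta P=\eta$.*

We also write $q^*$ for the score function $x\mapsto q^*(\eta(x))$.

### 3.2 Exact Corrections

Call $y\in(0,\infty)^{\mathcal C}$ an *exact correction* if $\operatorname{osc}(q^*(\eta)+\ln y-\ln\eta)=0$ for every $\eta$. Put $W(S\mid c)=\mathbb P(N\cup c=S)$.

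**Proposition 2 (Criterion for Exactness).** *The correction $y$ is exact if and only if, for every $S$, the number $y_cW(S\mid c)$ is the same for all $c\in S$.*

Sufficiency is McFadden's (1978) argument. In particular, $y=\pi$ is exact when classes enter $N$ independently, as they do after a Poisson number of draws.

### 3.3 Limitations of Exact Corrections

**Theorem 3 (Rigidity).**

1. *With $K$ draws, an exact correction exists if and only if $K=1$, $C=2$, or $\rho$ is uniform.*
2. *Let the number of draws $M$ be random and independent of the draws, with $\mathbb P(M\ge1)>0$. An exact correction exists for every $\rho$ if and only if the law of $M$ given $M\ge1$ is a zero-truncated Poisson law or the point mass at $1$.*

Appendix A.1 proves the results of this section. The uniformity assumption of Nozawa and Sato (2021) is therefore needed for an exact statement, even if the scores may be shifted class by class.

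## 4 Proposed Characterization of the Minimizer

We return to $K$ independent draws. For $K\ge13$, put $\varepsilon_K=-\ln(1-12/K)$.

### 4.1 The Minimizer Divides the Posterior by the Inclusion Probability

**Theorem 4 (Minimizer of the Sub-class Loss).** *For all $C$, $\rho$, $\eta$ and $K\ge13$,*

$$\operatorname{osc}\left(q^*(\eta)-\ln\frac{\eta}{\pi}\right)\le\varepsilon_K .\tag{2}$$

*For $K\le12$, the left-hand side is bounded by an absolute constant.*

Appendices A.2 and A.3 give the proof. It does not use that $\rho$ is the class prior, so the theorem holds for negatives drawn from any positive proposal distribution.

Classes with $K\rho_j\gg1$ are thus scored as in supervised learning. Classes with $K\rho_j\ll1$ receive an additional $\ln(1/(K\rho_j))$. Adding $\ln\pi$ removes this shift, and Hoeffding's lemma applied to (2) gives

$$L_{\sup}(q^*+\ln\pi)-L^*_{\sup}\le\varepsilon_K^2/8 .\tag{3}$$

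The difficulty lies in the uniformity of (2). The normalizer $p(N)$ need not concentrate, and entrywise perturbation bounds for Markov chains lose a factor proportional to the number of states (O'Cinneide, 1993). We instead split the classes at a typical value of $p(N)$. Classes above it have bounded total inclusion probability, so their errors are summable along self-avoiding paths. Classes below it satisfy a Doeblin minorization.

### 4.2 Stopping at $K$ Distinct Classes Leaves a Constant Bias

For a sampling rule, define the bias that no class-wise correction can remove:

$$\mathrm{Bias}=\sup_{C,\rho}\ \inf_y\ \sup_\eta\ \operatorname{osc}\big(q^*(\eta)+\ln y-\ln\eta\big).$$

It is zero for a Poisson number of draws, by Proposition 2.

**Proposition 5 (Effect of the Stopping Rule).** *Let $K\ge2$.*

1. *If sampling stops after $K$ draws, then $\mathrm{Bias}\ge\frac12\ln[(1+1/K)(1-2^{-K})]$. Hence $\mathrm{Bias}=\Theta(1/K)$.*
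2. *If sampling stops at $K$ distinct classes, where $C\ge K$, then $\mathrm{Bias}\ge\frac12\ln2$.*

Appendix A.4 gives the proof. The second rule is sampling without replacement, so Theorem 4 has no analogue for that sampler.

### 4.3 Uncorrected Scores Need $K\gg C$ but not Full Coverage

Define

$$\Delta_K(\rho)=\ln\sum_j\frac{\rho_j}{\pi_j}+\sum_j\rho_j\ln\pi_j .$$

**Corollary 6 (Worst-case Supervised Performance).** *Let $K\ge13$.*

1. *The supremum of $L_{\sup}(q^*)-L_{\sup}^*$ over data distributions with prior $\rho$ is within $\varepsilon_K$ of $\Delta_K(\rho)$.*
2. *Over priors on $C$ classes, $\sup_\rho\Delta_K(\rho)=\ln\left(1+\frac{C-1}{K}\right)$.*
3. *Over all data distributions on $C$ classes, the supremum of the excess classification error of $\arg\max_jq_j^*$ lies between $\min\{1,(1-\frac{12}K)\frac{C-1}K\}$ and $\frac{C+11}K$.*

Appendix A.5 gives the proof. The worst-case excess vanishes exactly when $K/C\to\infty$. In contrast, $\upsilon_{K+1}\le(K+1)\min_j\rho_j$ can be arbitrarily small for any $K$ and $C$. The proof also shows that an uninformative input, whose optimal predictor is constant, is the worst case in part 1 up to $O(1/K)$.

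### 4.4 Excess Sub-class Loss Controls Excess Supervised Loss

A mean classifier need not minimize $L_K$, and a downstream task may use only some latent classes. For $\mathcal Y\subseteq\mathcal C$ with $|\mathcal Y|\ge2$, let $L_{\mathcal Y}$ be the cross-entropy over $\mathcal Y$, conditioned on $c\in\mathcal Y$.

**Theorem 7 (Transfer Inequality).** *For $K\ge15$ and every score function $q$,*

$$L_{\mathcal Y}(q+\ln\pi)-L^*_{\mathcal Y}\le\frac{L_K(q)-L_K^*}{(1-14/K)\,\rho(\mathcal Y)\min_{j\in\mathcal Y}\pi_j}+\varepsilon_K .\tag{4}$$

*For uniform $\rho$, this holds for every $K\ge1$ with $14/K$ and $\varepsilon_K$ replaced by zero. For $\mathcal Y=\mathcal C$, no inequality of this form can have a denominator larger than $\min_j\pi_j$.*

Appendix A.6 gives the proof. The relevant probability is that of drawing *one given* supervised class. For uniform classes, it equals the collision probability $\tau_K=1-(1-1/C)^K$.

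## 5 Numerical Examples

The following values are evaluations of our formulas; we ran no training experiments.

**Uniform classes.** For CIFAR-100 with $K+1=256$, Nozawa and Sato (2021, Table 1) report $\upsilon=0.00$ and $\tau=0.92$. Full coverage almost never occurs. Still, Theorem 7 bounds the excess supervised loss by $1.09$ times the excess sub-class loss.

**Arbitrary classes.** The middle column below takes $C=1000$. The last column holds for every $C$.

| $K+1$ | Uncorrected, $\sup_\rho\Delta_K(\rho)$ | Corrected, bound (3) |
|---|---|---|
| 256 | 1.59 | $2.9\times10^{-4}$ |
| 1024 | 0.68 | $1.7\times10^{-5}$ |
| 4096 | 0.22 | $1.1\times10^{-6}$ |

## 6 Related Work

### 6.1 Negative Samples in Contrastive Learning

The closest work is Nozawa and Sato (2021), whose optimality proposition follows an idea of Titsias (2016). Ash et al. (2022) also use coupon collecting, and their bound on the supervised loss contains a harmonic number. Bao et al. (2022) sharpen the gap between the contrastive and supervised losses, and Awasthi et al. (2022) study optimal representations for uniform classes. These results concern the contrastive loss. They do not identify the minimizer of the sub-class loss.

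### 6.2 Sampled Softmax

Blanc and Rendle (2018) and Rawat et al. (2019) study the gradient bias of sampled softmax. Rawat et al. (2021) show that negative sampling trades off frequent and rare labels. They keep duplicates, and their approximation error depends on the variance of the exponentiated scores. The logQ correction is standard in retrieval (Yi et al., 2019), including systems that deduplicate in-batch negatives (Khrylchenko et al., 2025). The correction itself is therefore known. Our contribution is its uniform error bound under deduplication and the matching order of the lower bound.

### 6.3 Sampling of Alternatives

McFadden (1978) obtains consistency for sampled logit models by adding $\ln W(S\mid j)$ to each score; see Dekker et al. (2025) for a recent analysis. This term depends on the sampled set. It reduces to a class-wise correction under independent inclusion (Ben-Akiva and Lerman, 1985), and Frejinger et al. (2009) derive a version that uses multiplicities. Set-dependent corrections change the loss, whereas we analyze the sub-class loss as it stands. Reading the first-order condition of a logit model as stationarity of a Markov chain follows Maystre and Grossglauser (2015).

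## 7 Conclusion

We showed that the sub-class loss learns the posterior divided by the inclusion probability, with a distribution-free error of the optimal order $1/K$. Its supervised performance is governed by the probabilities of drawing individual classes, and full coverage is not required.

**Limitations.** Our results concern population losses, and they do not describe the encoder that minimizes InfoNCE. We do not know the best constant in (2). Our constant for $2\le K\le12$ is very large.

## A Proofs

### A.1 Proofs for Section 3

**Lemma 1.** The loss is invariant under adding a constant to $q$. For $c\ne j$, we have $\ell(q;\eta)\ge\eta_c\pi_j(q_j-q_c)$, so a minimizer exists.

Draw $c\sim\eta$, put $S=N\cup c$, and draw $J\in S$ with probability $p_J/p(S)$. The gradient is $\eta P-\eta$, and the second derivative in direction $u$ is $\mathbb E\operatorname{Var}(u_J\mid S)$. This is positive for nonconstant $u$, because every pair of classes lies in $S$ with positive probability. The lemma follows. By the implicit function theorem, a normalized $q^*(\eta)$ is continuous in $\eta$, so the score function $q^*$ is measurable. ∎

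**Proposition 2.** Put $h_S(p)=\sum_{c\in S}p_cy_cW(S\mid c)$. By Lemma 1 with $\eta_c\propto p_cy_c$, exactness is equivalent to

$$\sum_{S\ni j}\frac{h_S(p)}{p(S)}=y_j\qquad\text{for all }j\text{ and all }p>0 .$$

Under the stated condition, each summand equals $y_jW(S\mid j)$, so the identity holds. Conversely, suppose it holds. It is then an identity of rational functions. The hyperplanes $p(S)=0$ are distinct, so $h_S$ must vanish on its own hyperplane. Hence $h_S$ is a multiple of $p(S)$, which is the condition. ∎

**Theorem 3.** For sufficiency in part 1, Proposition 2 applies with $y=\pi$ in each of the three cases. In part 2, the event $M=0$ contributes zero loss. The loss is thus a positive multiple of the loss for one draw or for a Poisson number of draws. In the Poisson case, independence gives $\pi_cW(S\mid c)=\mathbb P(N=S)$.

For necessity, let $\Psi$ be the probability generating function of the number of draws. Take $i\ne j$ and $R\supseteq\{i,j\}$, and put $T=\rho(R)$. Summing the criterion over $\{i,j\}\subseteq S\subseteq R$ gives

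$$\frac{y_i}{y_j}=\frac{\Psi(T)-\Psi(T-\rho_i)}{\Psi(T)-\Psi(T-\rho_j)} .\tag{5}$$

In part 1, suppose $K\ge2$, $C\ge3$ and $\rho_i\ne\rho_j$. The ratio is $f(\rho_i/T)/f(\rho_j/T)$ with $f(u)=1-(1-u)^K$. Since

$$\frac{uf'(u)}{f(u)}=\frac{K}{\sum_{l=0}^{K-1}(1-u)^{-l}}$$

is strictly decreasing, the ratio is strictly monotone in $T$. It therefore differs at $T=\rho_i+\rho_j<1$ and $T=1$, contradicting (5).

In part 2, use four classes with masses $a,a',T-a-a',1-T$. Comparing the first three classes with all four shows that

$$\frac{\Psi(T)-\Psi(T-a)}{\Psi(T)-\Psi(T-a')}$$

does not depend on $T\in(a+a',1)$. Letting $a'\to0$, we find that $[\Psi(T)-\Psi(T-a)]/\Psi'(T)$ does not depend on $T\in(a,1)$. Differentiate twice in $a$ and let $a\to0$. Then $\Psi''/\Psi'$ is a constant $\lambda\ge0$. Hence $\mathbb P(M=k)\propto\lambda^{k-1}/k!$ for $k\ge1$, with $0^0=1$. ∎

### A.2 Conditioning on a Drawn Class

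Call a function $F$ on nonempty sets a *mixture* if $F(S)=\sum_Rt(R)\,\mathbb I[S\subseteq R]$ with $t\ge0$. If $F$ is a mixture, so is $S\mapsto F(S\cup S_0)$ for any fixed $S_0$.

For $v\ge0$, let $R_s$ contain each class $i$ independently with probability $e^{-sv_i}$. Then

$$\frac1{a+v(S)}=\int_0^\infty e^{-sa}\,\mathbb P(S\subseteq R_s)\,ds.\tag{6}$$

This function is thus a mixture if $a>0$, or if $a=0$ and $v>0$. So is $1/v(S)-1/(a+v(S))$ for $a>0$ and $v>0$.

**Lemma 8.** *Let $F$ be a mixture, $j$ a class, and $K\ge2$.*

*(a) For $k\ge1$,*

$$\mathbb EF(N_k\cup j)\le\mathbb E[F(N_k)\mid j\in N_k]\le\mathbb EF(N_{k-1}\cup j).$$

*For $k\ge2$, the first inequality also holds with a pair of classes in place of $j$.*

*(b) We have*

$$\pi_j\,\mathbb EF(N_K\cup j)\ge\tfrac K{K+1}\,\mathbb E\big[\mathbb I[j\in N_{K+1}]F(N_{K+1})\big],$$

$$\pi_j\,\mathbb EF(N_{K-1}\cup j)\le\tfrac K{K-1}\,\mathbb E\big[\mathbb I[j\in N_{K-1}]F(N_{K-1})\big].$$

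*(c) Suppose $\mathbb EF(N\cup j)\ge\sigma F(\{j\})>0$, and put $b=\sigma^{-1/(K-1)}-1$. Then*

$$\frac{\mathbb EF(N\cup j)}{\mathbb EF(N_{K-1}\cup j)}\ge\sigma^{1/K},\qquad\frac{\mathbb E[F(N)\mid j\in N]}{\mathbb EF(N_{K-1}\cup j)}\ge1-b\pi_j .$$

*Proof.* (a) By linearity, take $F(S)=\mathbb I[S\subseteq R]$ with $j\in R$, and put $T=\rho(R)$. The outer terms are $T^k$ and $T^{k-1}$. The middle term is

$$T^k\,\frac{\mathbb P(j\in N_k\mid N_k\subseteq R)}{\mathbb P(j\in N_k)}=\frac{\int_0^{\rho_j}(T-u)^{k-1}du}{\int_0^{\rho_j}(1-u)^{k-1}du}.\tag{7}$$

We can condition on $N_k\subseteq R$ by replacing each draw outside $R$ with a fresh draw from $\rho(\cdot\mid R)$. This deletes no class of $R$, which proves the first inequality, also for pairs. The second follows from $T-u\le T(1-u)$.

(b) Combine (a) with the fact that $[1-(1-\rho_j)^k]/k$ is nonincreasing in $k$.

(c) Normalize the weights $t(R)$, $R\ni j$, to a probability distribution. Then $m_k:=\mathbb EF(N_k\cup j)/F(\{j\})=\mathbb ET^k$. For $1\le k\le K$, Jensen's inequality gives

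$$m_{k-1}/m_k\le m_k^{-1/k}\le\sigma^{-1/k}.$$

This proves the first claim. Next, $T-u=T(1-u)-u(1-T)$, so convexity gives

$$(T-u)^{K-1}\ge T^{K-1}(1-u)^{K-1}-(K-1)T^{K-2}(1-T)\,u(1-u)^{K-2}.$$

The integral $K(K-1)\int_0^{\rho_j}u(1-u)^{K-2}du$ is the probability that $j$ is drawn at least twice. Conditioning on its first appearance shows that this is at most $\pi_j^2$. By (7),

$$\frac{\mathbb E[F(N)\mid j\in N]}{F(\{j\})}\ge m_{K-1}-\pi_j(m_{K-2}-m_{K-1})\ge(1-b\pi_j)m_{K-1}.\qquad∎$$

### A.3 Proof of Theorem 4

Put $p=e^{q^*(\eta)}$, $w_c=p_c\pi_c$ and $\kappa_c=\eta_c/w_c$. Let $\kappa^+$ and $\kappa^-$ be the largest and smallest entries of $\kappa$. We must bound $\kappa^+/\kappa^-$. Define

$$g_{cj}=\mathbb E\left[\frac1{p(N\cup c)}\,\middle|\,j\in N\right],\qquad G_k(c,j)=\mathbb E\frac1{p(N_k\cup\{c,j\})}.$$

For $c\ne j$, we have $P(c,j)=w_jg_{cj}$. If $K=1$, then $g$ is symmetric, so $P$ is reversible with respect to $w$ and $\kappa$ is constant. Now let $K\ge2$. Lemma 8(a) gives $G_K(c,j)\le g_{cj}\le G_{K-1}(c,j)$.

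**Step 1. An approximate averaging equation.** Stationarity at $j$ reads

$$\sum_cw_cg_{cj}\kappa_c=\kappa_jD_j,\qquad D_j:=\sum_cw_cg_{jc}=\mathbb E\frac{p(N)}{p(N\cup j)}\le1,$$

where the term $c=j$ has been added to both sides. Put $A_{jc}=w_cg_{cj}/D_j$, so that $\kappa=A\kappa$.

Apply Lemma 8(b) to $F(S)=1/p(S\cup j)$ and each class $c$, multiply by $p_c$, and sum. This gives

$$\frac K{K+1}\,\mathbb E\frac{p(N_{K+1})}{p(N_{K+1}\cup j)}\le\sum_cw_cg_{cj}\le\frac K{K-1}\,\mathbb E\frac{p(N_{K-1})}{p(N_{K-1}\cup j)}.$$

Since $p(S)/p(S\cup j)$ is nondecreasing in $S$,

$$\frac K{K+1}\le\sum_cA_{jc}\le\frac K{K-1}.\tag{8}$$

**Step 2. High and low classes.** Take $\sigma=1/2$ if $K\ge13$, and $\sigma=1/9$ otherwise. Choose $m>0$ with $\mathbb E[m/(m+p(N))]=\sigma$. Call a class *high* if $p_c>m$ and *low* otherwise. Let $\mathcal H$ be the set of high classes.

For $c\in\mathcal H$, apply Lemma 8(a) to $F(S)=1/(1+|(S\cap\mathcal H)\setminus\{c\}|)$. Using $p(N)\ge m|N\cap\mathcal H|$, we obtain

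$$\mathbb E\frac{\mathbb I[c\in N]}{|N\cap\mathcal H|}\ge\pi_c\,\mathbb E\frac1{1+|N\cap\mathcal H|}\ge\sigma\pi_c ,$$

where $0/0=0$. Summing over $c\in\mathcal H$ gives

$$\pi(\mathcal H)\le1/\sigma.\tag{9}$$

If $c$ or $j$ is high, then $a=p(\{c,j\})>m$, so $G_K(c,j)\ge\mathbb E[1/(a+p(N))]\ge\sigma/a$. Thus Lemma 8(c) applies to $F(S)=1/p(S\cup c)$ and yields

$$\theta^{\pi_j}\le\frac{g_{cj}}{G_{K-1}(c,j)}\le1.\tag{10}$$

For $K\ge13$, we may take $\theta=1-b$ with $b=2^{1/(K-1)}-1$, since $1-b\pi_j\ge(1-b)^{\pi_j}$. For $K\le12$, we may take $\theta=3^{-12}$, since the ratio is at least $\max\{1/3,\,1-8\pi_j\}\ge3^{-12\pi_j}$.

**Step 3. High classes stay close to low classes.** Suppose a low class exists. This is automatic when $\sigma=1/2$, since otherwise $m/(m+p(N))<1/2$ always. Let $\kappa_0^+$ and $\kappa_0^-$ be the extremes of $\kappa$ over low classes.

Let $Q$ be the restriction of $I-P$ to $\mathcal H\times\mathcal H$. Its principal minors are positive, because $P$ is irreducible and $\mathcal H\ne\mathcal C$. Expanding the cofactors in Cramer's rule gives the standard path formula

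$$Q^{-1}(i,j)=\sum_\gamma P(\gamma)\,d(\gamma),\qquad d(\gamma)=\frac{\det Q_{\mathcal H\setminus\gamma}}{\det Q}.$$

Here $\gamma$ ranges over self-avoiding paths from $i$ to $j$ in $\mathcal H$, and $P(\gamma)$ is the product of its transition probabilities. Empty products and determinants equal $1$.

Fix a high class $j$. Consider paths $\gamma=(j_0,\dots,j_n)$ with $j_0=j$, whose first $n$ classes are distinct and high and whose last class is low. The path formula, applied to $P\mathbf 1=\mathbf 1$ and to $\eta P=\eta$, gives

$$1=\sum_\gamma d(\gamma)\prod_{l<n}P(j_l,j_{l+1}),\qquad\eta_j=\sum_\gamma d(\gamma)\,\eta_{j_n}\prod_{l<n}P(j_{l+1},j_l).$$

In the ratio of the two products, the factors $w$ telescope to $w_j/w_{j_n}$. Hence $\kappa_j$ is a convex combination of the numbers

$$\kappa_{j_n}\prod_{l<n}\frac{g_{j_{l+1}j_l}}{g_{j_lj_{l+1}}}.$$

The function $G_{K-1}$ is symmetric, and no class is repeated on a path. By (9) and (10), each product therefore lies in $[\theta^{1/\sigma},\theta^{-1-1/\sigma}]$. Consequently,

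$$\kappa^-\ge\theta^{1/\sigma}\kappa_0^-,\qquad\kappa^+\le\theta^{-1-1/\sigma}\kappa_0^+ .\tag{11}$$

**Step 4. Low classes share a common component.** Put $\nu_c=w_c\,\mathbb E[1/(m+p(N\cup c))]$ and $\delta=\sum_c\nu_c$. For low $j$, we have $A_{jc}\ge w_cG_K(c,j)\ge\nu_c$. Lemma 8(b) gives

$$\delta\ge\frac K{K+1}\,\mathbb E\frac{p(N_{K+1})}{m+p(N_{K+1})}\ge\frac{K(1-\sigma)}{K+1}.$$

Write $\kappa_j=\nu\cdot\kappa+\sum_c(A_{jc}-\nu_c)\kappa_c$ at the two extreme low classes and subtract. By (8),

$$\kappa_0^+-\kappa_0^-\le(1-\delta)(\kappa^+-\kappa^-)+\frac{\kappa^+}{K-1}+\frac{\kappa^-}{K+1}.$$

Let $K\ge13$. Then (11) gives $\kappa_0^+\ge(1-3b)\kappa^+$ and $\kappa_0^-\le\kappa^-+2b\kappa^+$. Therefore

$$\left(\delta+\frac1{K+1}\right)(\kappa^+-\kappa^-)\le\left(5b+\frac{2K}{K^2-1}\right)\kappa^+ .$$

The first factor exceeds $1/2$, so

$$K\left(1-\frac{\kappa^-}{\kappa^+}\right)\le10K\big(2^{1/(K-1)}-1\big)+\frac{4K^2}{K^2-1}.$$

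Both terms on the right decrease in $K$, and their sum at $K=13$ is below $11.8$. This proves (2).

**Step 5. The range $2\le K\le12$.** If every class is high, run Step 3 with one class playing the role of the low set. That step uses only (9) and (10), so it gives $\kappa^+/\kappa^-\le\theta^{-19}$.

Otherwise, let $i$ be low. Then $D_i\ge8/9$ and $g_{ci}\le\mathbb E[1/p(N_{K-1}\cup c)]$. Split $1/p(S)$ into the two mixtures

$$F_1(S)=\frac1{m+p(S)},\qquad F_2(S)=\frac{mF_1(S)}{p(S)}.$$

Since $\mathbb EF_1(N\cup c)\ge\sigma F_1(\{c\})$, Lemma 8(c) gives $w_c\,\mathbb EF_1(N_{K-1}\cup c)\le3\nu_c$. On sets containing a high class, $F_2\le F_1$. For the low classes we use Lemma 8(b), followed by Jensen's inequality in (6):

$$\sum_cw_c\,\mathbb EF_2(N_{K-1}\cup c)\le2\,\mathbb E\frac m{m+p(N_{K-1})}\le2\sigma^{(K-1)/K}\le\frac23 .$$

Step 1 now gives $\frac89\kappa_0^+\le6\,\nu\cdot\kappa+\frac23\kappa_0^+$. Since $\nu\cdot\kappa\le\kappa_0^-$ by Step 4, we get $\kappa_0^+\le27\kappa_0^-$. By (11), $\kappa^+/\kappa^-\le27\,\theta^{-19}$. ∎

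### A.4 Proof of Proposition 5

By Lemma 1, every positive $p$ is optimal for the stationary distribution $\eta$ of (1). Use exchangeable *head* classes with total weight $p(\mathrm{head})=r$, and $n$ exchangeable *tail* classes, each with $p_j=1$. Put

$$\phi(r)=\frac{\eta(\mathrm{head})}{r\,\eta(\mathrm{tail})}.$$

The ratio of $\eta/p$ at a head class to $\eta/p$ at a tail class is $n\phi(r)$. A correction cannot depend on $r$. Hence $\mathrm{Bias}\ge\frac12|\ln\phi(r)-\ln\phi(r')|$ for all $r,r'>0$, and this bound passes to the limits below.

*Part 1.* Take one head class of mass $1/2$ and let $n\to\infty$. With probability tending to one, the tail draws differ from each other and from the anchor. Let $X\sim\mathrm{Bin}(K,1/2)$. Balancing the flows between head and tail gives, in the limit,

$$\phi(r)=\frac{\mathbb E\big[\mathbb I[X<K]/(r+X+1)\big]}{\mathbb E[X/(r+X)]}.$$

As $r\to\infty$, this tends to $2(1-2^{-K})/K$. As $r\to0$, it tends to $2/(K+1)$, because $\mathbb E[1/(X+1)]=(2-2^{-K})/(K+1)$. The ratio of these limits is $(1+1/K)(1-2^{-K})$.

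*Part 2.* Take $K-1$ head classes and let their total mass tend to $1$. In the limit, $N$ consists of all head classes and one uniform tail class. The limiting chain is irreducible, so the stationary distributions converge. Then let $n\to\infty$. The balance equation becomes

$$\frac{\eta(\mathrm{head})}{r+1}=\frac{r\,\eta(\mathrm{tail})}{r+2}.$$

Thus $\phi(r)=(r+1)/(r+2)$, which ranges over $(1/2,1)$. ∎

### A.5 Proof of Corollary 6

*Part 1.* Adding $u$ to the scores changes the cross-entropy by at most $\operatorname{osc}(u)$. By Theorem 4, we may replace $q^*$ with $\ln(\eta/\pi)$ at a cost of $\varepsilon_K$. The excess loss of the latter is

$$\sum_j\rho_j\ln\pi_j+\mathbb E\ln\sum_j\frac{\eta_j(x)}{\pi_j}.$$

By Jensen's inequality, this is at most $\Delta_K(\rho)$, with equality when $\eta(x)\equiv\rho$.

*Part 2.* The inequality $(1-\rho_j)^{K-1}(1+(K-1)\rho_j)\le1$ gives $\rho_j/\pi_j\le(1+(K-1)\rho_j)/K$. Hence

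$$\sum_j\rho_j/\pi_j\le1+(C-1)/K.\tag{12}$$

Since $\ln\pi_j\le0$, this proves the upper bound. If all masses but one tend to zero, then (12) tends to equality and $\sum_j\rho_j\ln\pi_j\to0$.

*Part 3.* Let $j$ maximize $q^*$ at a given input. For every $i$, Theorem 4 gives $(1-12/K)\eta_i\le\eta_j/\pi_j$. Thus

$$\max_i\eta_i-\eta_j\le\frac{12}K+\sum_c\eta_c\left(\frac1{\pi_c}-1\right).$$

Take expectations and use (12) to obtain the upper bound.

For the lower bound, label both inputs and classes by $0,\dots,C-1$. Fix $0<s<\min\{1/(C-1),(1-12/K)/K\}$. Let the input law $\mathcal D_0$ of class $0$ give mass $s$ to each $j\ge1$. For $j\ge1$, let $\rho_j=\zeta$, and let the input of class $j$ equal $j$ with probability $1-\zeta$ and otherwise follow $\mathcal D_0$. At $x=j$, Theorem 4 and $\pi_j\le K\zeta$ give

$$e^{q_j^*-q_0^*}\ge\frac{(1-12/K)(1-\zeta)\pi_0}{Ks}>1$$

for small $\zeta$. The error is therefore at least $\rho_0(C-1)s$, while the Bayes error is at most $1-\rho_0$. Let $\zeta\to0$, and then let $s$ approach its upper limit. ∎

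### A.6 Proof of Theorem 7

We use the following result of Cohen et al. (1993). If a stochastic matrix $V$ satisfies $\sum_S\min\{V(S\mid i),V(S\mid j)\}\ge\omega$ for all $i\ne j$, then

$$\mathrm{KL}(\alpha V\|\alpha'V)\le(1-\omega)\,\mathrm{KL}(\alpha\|\alpha')$$

for all distributions $\alpha,\alpha'$.

Fix an input and keep the notation of Appendix A.3. Write $v|_S$ for the normalized restriction of a positive vector $v$ to $S$. Draw $S$ and $J$ as in the proof of Lemma 1, with $p=e^{q^*}$. Stationarity means that $J\sim\eta$, so

$$\ell(q;\eta)-\ell(q^*;\eta)=\mathbb E\,\mathrm{KL}\big(p|_S\,\big\|\,e^q|_S\big).$$

Consider the channel

$$V(S\mid j)=\mathbb P(S\mid J=j)=\frac{\mathbb I[j\in S]\,\mathbb P(S)}{p(S)\,\kappa_j\pi_j}.$$

Under the prior $\eta'\propto\eta e^{q-q^*}$, its posterior given $S$ is $e^q|_S$. Let $\omega$ be its smallest overlap between two classes of $\mathcal Y$. Apply the chain rule for relative entropy twice, and then the cited result:

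$$\begin{aligned}\ell(q;\eta)-\ell(q^*;\eta)&\ge\eta(\mathcal Y)\,\mathbb E\big[\mathrm{KL}(p|_{S\cap\mathcal Y}\,\|\,e^q|_{S\cap\mathcal Y})\bigm|J\in\mathcal Y\big]\\&=\eta(\mathcal Y)\big[\mathrm{KL}(\eta|_{\mathcal Y}\,\|\,\eta'|_{\mathcal Y})-\mathrm{KL}(\eta|_{\mathcal Y}V\,\|\,\eta'|_{\mathcal Y}V)\big]\\&\ge\omega\,\eta(\mathcal Y)\,\mathrm{KL}(\eta|_{\mathcal Y}\,\|\,\eta'|_{\mathcal Y}).\end{aligned}\tag{13}$$

It remains to bound $\omega$. The overlap of $i\ne j$ is $Z/\max\{\kappa_i\pi_i,\kappa_j\pi_j\}$, where

$$Z=\sum_c\kappa_cw_c\,\mathbb E\frac{\mathbb I[i,j\in N\cup c]}{p(N\cup c)}.$$

Lemma 8(a), applied to the mixture $\mathbb I[j\notin S]$ and the class $i$, gives

$$\mathbb P(i,j\in N)\ge\pi_i\big(1-(1-\rho_j)^{K-1}\big)\ge\tfrac{K-1}K\pi_i\pi_j .$$

Put $F(S)=1/p(S\cup\{i,j\})$. For $c\notin\{i,j\}$, use the pair version of Lemma 8(a), followed by Lemma 8(b). For $c\in\{i,j\}$, Lemma 8(a) shows that the summand of $Z$ is at least $\kappa^-p_c\pi_i\pi_j\,\mathbb EF(N_{K+1})$. Summing,

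$$Z\ge\kappa^-\tfrac{K-1}{K+1}\,\pi_i\pi_j\,\mathbb E\big[p(N_{K+1}\cup\{i,j\})F(N_{K+1})\big]=\kappa^-\tfrac{K-1}{K+1}\,\pi_i\pi_j .$$

By Theorem 4, $\omega\ge(1-14/K)\min_{j\in\mathcal Y}\pi_j$.

Finally, $\eta'\propto\kappa\pi e^q$. Replacing $\eta'$ by $\pi e^q$ therefore changes the last relative entropy in (13) by at most $\varepsilon_K$. Integrating over the input and dividing by $\rho(\mathcal Y)$ proves (4).

For uniform $\rho$, Proposition 2 shows that $\kappa$ is constant and $V=W$. Every overlap then equals $\tau_K$, which gives the second claim.

For the last claim, give the rarest class $j$ the constant score $s$ and all other classes the score $0$. As $s\to\infty$,

$$L_K(q)/s\to(1-\rho_j)\pi_j,\qquad L_{\sup}(q+\ln\pi)/s\to1-\rho_j .$$

Hence the denominator cannot exceed $\pi_j$. ∎
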